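\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf The Exact Approximability of Submodular Maximization\\ in Terms of the Curvature of the Optimal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The batch curvature $\alpha_k$ of Liu, Zhang, Chong, and Pezeshki is the largest fraction of its value that a set of $k$ elements loses when all other elements are present. It is nonincreasing in $k$, and $\alpha_1$ is the total curvature $\alpha$. In this paper, we measure this loss on one set only, the optimal solution, and call it $\beta$. It satisfies $\beta\leq\alpha_k$ for every $k$ up to the rank. We prove that the best polynomial-time approximation ratio for maximizing a nondecreasing submodular function over a matroid is, up to an arbitrarily small error, $1-\beta/2$ when $\beta\leq\alpha/2$, and $1-\alpha(\beta/\alpha)^{\alpha/(\alpha-\beta)}$ when $\beta\geq\alpha/2$. Any better ratio requires exponentially many value queries, even for a uniform matroid. The ratio equals the bound $1-\alpha/e$ of Sviridenko, Vondr\'ak, and Ward at $\beta=\alpha$ and exceeds it everywhere else. It also exceeds the harmonic bound of the $k$-batch greedy strategy for all $k$ at once, without enumerating batches. For nonnegative submodular functions that need not be nondecreasing, we show that the best ratio is $1-\beta/2$ for all $\beta\leq1$. Finally, we interpret the results for task assignment and sensor selection.
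\end{abstract}

\section{Introduction}

Choosing a team of agents, a group of sensors, or a collection of facilities often leads to the problem
\begin{align}\label{eqn:problem}
\begin{array}{l}
\text{maximize}\ \ f(S)\\
\text{subject to}\ \ S\in\mathcal{I},
\end{array}
\end{align}
where $(X,\mathcal{I})$ is a matroid of rank $K$ on $n$ elements and $f$ is a submodular function with $f(\emptyset)=0$. The problem is easy when $f$ is additive, and curvature measures how far $f$ is from that case. Define the \emph{curvature of a set} $J$ with $f(J)>0$ by
\begin{equation}\label{eqn:setcurvature}
c(J)=1-\frac{f(X)-f(X\setminus J)}{f(J)}.
\end{equation}
The total curvature $\alpha$ \cite{CC84} is the maximum of $c(J)$ over singletons. The batch curvature $\alpha_k$ \cite{LZCP15} is the maximum over sets of size $k$.

Total curvature is fragile, since a single redundant element makes it equal to $1$. Liu et al.\ \cite{LZCP15,LZCP18} showed that measuring curvature on larger sets gives smaller numbers, and they derived correspondingly better bounds. However, their strategy examines about $n^k$ sets in each step, and their hypothesis still concerns every set of size $k$. We follow their idea to its end and assume only that $\beta=c(O)$ is small for an optimal solution $O$. This is one inequality among the three numbers $f(O)$, $f(X\setminus O)$, and $f(X)$, for a set $O$ that the algorithm does not know. We determine exactly what it is worth in polynomial time.

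\subsection{Review of Previous Work}

For nondecreasing $f$, the greedy strategy has ratio $1-1/e$ on a uniform matroid \cite{NWF78} and $1/2$ on a general matroid \cite{FNW78}. Calinescu et al.\ \cite{CCPV11} obtained $1-1/e$ on every matroid, which is the best possible with polynomially many queries \cite{NW78}. Conforti and Cornu\'ejols \cite{CC84} refined the two greedy bounds to $(1-e^{-\alpha})/\alpha$ and $1/(1+\alpha)$. Sviridenko et al.\ \cite{SVW17} proved that the optimal ratio in terms of $\alpha$ is $1-\alpha/e$.

Liu et al.\ \cite{LZCP15,LZCP18} gave versions of the bounds of \cite{CC84} for the $k$-batch greedy strategy, with $\alpha_k$ in place of $\alpha$. Neagu et al.\ \cite{NPA26} found exact worst cases, under a cardinality constraint, for a cheaper rule that forms each batch from the largest individual gains. These results concern particular strategies.

Vondr\'ak \cite{V10} introduced a \emph{curvature with respect to the optimum} and proved that $(1-e^{-\kappa})/\kappa$ is the optimal ratio when it equals $\kappa$. Despite its name, this notion differs from $\beta$. It bounds the fraction of its value that \emph{every} set loses in the presence of $O$, and neither parameter bounds the other. Soma and Yoshida \cite{SY18} refined $1-\alpha/e$ in another direction, by measuring the distance to a discrete concave function. Chen and Kuhnle \cite{CK26} extended curvature to functions that may decrease or be negative. Their global parameter ranges over all pairs of sets and equals $\alpha$ when $f$ is nondecreasing. For nonnegative submodular functions without further assumptions, Feldman and Kuhnle \cite{FK26} showed that no ratio above $8/17$ is achievable in subexponential time on general matroids.

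\subsection{Main Results and Contribution}

For $0\leq d\leq a$, define
\begin{equation}\label{eqn:L}
L(a,d)=
\begin{cases}
d/2, & d\leq a/2,\\
a\,(d/a)^{a/(a-d)}, & a/2<d<a,\\
a/e, & d=a.
\end{cases}
\end{equation}
We prove that for nondecreasing $f$, the optimal ratio in terms of $\alpha$ and $\beta$ is $1-L(\alpha,\beta)$. A polynomial-time strategy that does not know $\beta$ comes within any $\eps>0$ of this ratio, and exceeding it by $\eps$ takes exponentially many queries. When $\alpha=1$, so that total curvature gives no information, the values are as follows.
\begin{center}
\footnotesize
\begin{tabular}{c|cccccc}
$\beta$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $1$\\ \hline
ratio & $0.950$ & $0.875$ & $0.750$ & $0.684$ & $0.651$ & $0.632$
\end{tabular}
\end{center}

The guarantee comes from an additive bound that holds for every submodular function, with no assumption on sign or monotonicity. In particular, up to an arbitrarily small error, one can always obtain the value
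\[
f(O)-\tfrac12\bigl(f(O)+f(X\setminus O)-f(X)\bigr),
\]
and the constant $1/2$ is optimal.

Two ingredients are new. In the strategy, we add to the search direction a vector of marginal gains, computed by inserting the elements from the least selected to the most selected. This term recovers the value $f(X)-f(X\setminus O)$ without knowledge of $O$. In the hard instances, $O$ and its complement interact essentially only on sets in which $O$ is overrepresented, which keeps $\beta$ small while $O$ stays hidden. The other tools are known and are credited where they appear.

Section~II collects definitions and known results. Section~III describes the strategy, proves the bounds, and shows that they are optimal. Section~IV gives applications, and Section~V concludes.

\section{Preliminaries}

\subsection{Sets and Curvature}

Throughout, $f:2^X\to\mathbb{R}$ is submodular and $f(\emptyset)=0$. We assume that $f$ is nondecreasing or nonnegative only where stated. The function and the matroid are given by value and independence oracles, and operations on real numbers take unit time. A \emph{base} is a set in $\mathcal{I}$ of size $K$. For $b\in\mathbb{R}^X$, we write $b(A)=\sum_{j\in A}b_j$. The indicator vector of $A$ is $\one_A$, and $\odot$ is the coordinatewise product.

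Let $\varrho_J(A)=f(A\cup J)-f(A)$, and put
\[
f^\#(J)=\varrho_J(X\setminus J),\qquad \ell_j=f^\#(\{j\}).
\]
Thus $c(J)=1-f^\#(J)/f(J)$, and $\alpha_k$ is the maximum of $c(J)$ over sets with $|J|=k$ and $f(J)>0$. The additive counterparts of $\alpha$ and $c(J)$ are
\[
a(J)=f(J)-\ell(J),\qquad d(J)=f(J)-f^\#(J).
\]
Submodularity gives $\ell(J)\leq f^\#(J)\leq f(J)$, so $0\leq d(J)\leq a(J)$. If $f$ is nondecreasing, then $\ell(J)\geq(1-\alpha)\sum_{j\in J}f(\{j\})\geq(1-\alpha)f(J)$, that is,
\begin{equation}\label{eqn:aalpha}
a(J)\leq\alpha f(J).
\end{equation}
Finally, let $M=\max_j\max\{|f(\{j\})|,|\ell_j|\}$. Every marginal gain of a single element lies in $[-M,M]$. We assume $M>0$, since otherwise $f=0$.

\subsection{Known Bounds in Terms of Curvature}

We use the next two theorems only for comparison. In both, $f$ is nondecreasing and $O$ is optimal.

\begin{Theorem}[Liu et al.\ \cite{LZCP15}]\label{thm:liu}
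Let $t=K/k$ be an integer. The $k$-batch greedy solution has value at least $f(O)/(1+\alpha_k)$. On a uniform matroid, it has value at least $\bigl(1-(1-\alpha_k/t)^t\bigr)f(O)/\alpha_k$.
\end{Theorem}

\begin{Theorem}[Sviridenko et al.\ \cite{SVW17}]\label{thm:svw}
For each $\eps>0$, the ratio $1-\alpha/e-\eps$ is achievable in randomized polynomial time on every matroid. The ratio $1-\alpha/e+\eps$ is not achievable with polynomially many value queries.
\end{Theorem}

\subsection{Multilinear Extension and Marginal Vectors}

For $x\in[0,1]^X$, let $R_x$ contain each $j$ independently with probability $x_j$. The \emph{multilinear extension} of $f$ is $F(x)=\E f(R_x)$. It satisfies
\begin{equation}\label{eqn:gradient}
\partial_jF(x)=\E\bigl[f(R_x\cup\{j\})-f(R_x\setminus\{j\})\bigr].
\end{equation}
It is concave along nonnegative directions \cite{CCPV11}. Hence, if $z\geq y$ or $z\leq y$, then
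\begin{equation}\label{eqn:concave}
F(y)+\ip{\nabla F(y)}{z-y}\geq F(z).
\end{equation}

Let $\mathcal{P}$ be the convex hull of the indicator vectors of bases. Euclidean projection onto $\mathcal{P}$ takes polynomial time, by the decomposition algorithm and submodular function minimization \cite{F05}. Given $x\in\mathcal{P}$, randomized pipage rounding produces in polynomial time a base $S$ with $\E f(S)\geq F(x)$, for any submodular $f$ \cite{CCPV11,CVZ10,V13}.

An ordering $j_1,\ldots,j_n$ of $X$ defines the \emph{marginal vector} $b$ with $b_{j_i}=\varrho_{j_i}(\{j_1,\ldots,j_{i-1}\})$. By Edmonds \cite{E70},
\begin{equation}\label{eqn:edmonds}
f^\#(A)\leq b(A)\leq f(A)\quad\text{for all }A\subseteq X.
\end{equation}
The right inequality is tight for initial segments of the ordering, and the left one is tight for final segments. Taking $A=R_z$ and expectations gives
\begin{equation}\label{eqn:minorant}
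F(z)\geq\ip{b}{z}\quad\text{for all }z\in[0,1]^X.
\end{equation}

\section{Main Results}

We first describe the strategy. We then prove one inequality for each of the two regimes in (\ref{eqn:L}) and derive the performance bounds. Last, we construct instances on which no strategy does better.

\subsection{Strategy Formulation}

For $0<p<1$, let
\[
T(p)=\frac{-\ln(1-p)}{p},\qquad \phi(p)=e^{-T(p)}=(1-p)^{1/p}.
\]
At the endpoints, set $T(0)=1$, $T(1)=\infty$, $\phi(0)=1/e$, and $\phi(1)=0$. For $q\in[0,1/2]$, write the tangent of $\phi$ at $q$ as $p\mapsto\mu_q-\sigma_qp$.

Fix $x\in[0,1]^X$. Let $h(x)$ be the marginal vector of the ordering that lists the elements by \emph{nondecreasing} $x_j$, with ties broken by a fixed rule. For $0\leq t<T(x_j)$, define
\begin{equation}\label{eqn:path}
D_j(t)=(1-x_j)e^{x_jt},\qquad y_j(t)=1-D_j(t),
\end{equation}
and for $t\geq T(x_j)$ set $D_j(t)=y_j(t)=0$. All these numbers lie in $[0,1]$. The path $y$ is continuous and piecewise smooth, with
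\begin{equation}\label{eqn:ode}
y(0)=x,\qquad y'(t)=-D(t)\odot x.
\end{equation}
Put
\[
w(x)=\int_0^\infty e^{-t}\,D(t)\odot\bigl(\nabla F(y(t))-\ell\bigr)\,dt .
\]
Our search directions are
\begin{align*}
W_*(x)&=\tfrac12\bigl(\nabla F(x)+h(x)\bigr),\\
W_q(x)&=\ell+w(x)+\sigma_q\bigl(h(x)-\ell\bigr),\quad 0\leq q\leq\tfrac12 .
\end{align*}
Each has an unbiased estimate that uses $O(n)$ queries. We compute $h(x)$ and $\ell$ exactly, draw $t$ with density $e^{-t}$, and use one sample of the random set in (\ref{eqn:gradient}).

Given $\eps\in(0,1)$, let $Q=\lceil n/\eps\rceil$, $N=\lceil(8n/\eps)^2\rceil$, and $\delta=1/(4M\sqrt N)$. The strategy performs Steps 1--3 for $W=W_*$ and for each $W=W_q$ with $q\in\{0,\frac1{2Q},\frac2{2Q},\ldots,\frac12\}$.

Step 1: Let $x^1$ be the indicator vector of any base.

Step 2: For $i=1,\ldots,N$, draw the estimate $\hat W^i$ of $W(x^i)$, and let $x^{i+1}$ be the projection of $x^i+\delta\hat W^i$ onto $\mathcal{P}$.

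Step 3: Choose $i\in\{1,\ldots,N\}$ uniformly at random, and round $x^i$ to a base.

The output is the best of the bases found. The running time is polynomial in $n$ and $1/\eps$.

The separate treatment of $\ell$ comes from \cite{SVW17}. The path (\ref{eqn:path}) is a trajectory of the measured continuous greedy method \cite{FNS11}, run backward from $x$ with a separate duration for each coordinate. The function $\phi$ also occurs in \cite{FNS11}, with the density of the constraint polytope as its argument. Exponentially weighted gradients come from non-oblivious local search \cite{FW14,ZDCHY22}. Step~2 is online gradient ascent \cite{Z03}, applied to a linearizing inequality as in \cite{PA24}.

\subsection{Performance Bounds in Terms of the Curvature of the Optimal Set}

The first proposition lists the properties of $\phi$ and $L$ that we need.

\begin{Proposition}\label{prop:phi}
The function $\phi$ is concave and strictly decreasing on $[0,1]$, and $0<\sigma_q<1/e$ for $q\in[0,1/2]$. For $a>0$,
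\[
L(a,d)=\min\{d/2,\ a\,\phi(1-d/a)\}.
\]
Moreover, $L$ is nondecreasing in each argument and homogeneous of degree one.
\end{Proposition}
\begin{proof}
On $[0,1)$ we have $T(p)=\sum_{i\geq0}p^i/(i+1)$, so
\[
T'=\sum_{i\geq0}\frac{i+1}{i+2}\,p^i,\qquad
T''=\sum_{i\geq0}(i+1)\frac{i+2}{i+3}\,p^i .
\]
The coefficient of $p^i$ in $(T')^2$ is a sum of $i+1$ products, each at most $(i+1)/(i+2)$. Hence $\phi''=((T')^2-T'')\phi\leq0$. Also $\phi'=-T'\phi<0$, and $\phi$ is continuous at $1$. By concavity, $\sigma_q\leq-\phi'(1/2)=1-\ln2<1/e$.

The function $\psi(r)=\phi(1-r)$ is concave and increasing, with $\psi(0)=0$ and $\psi(1/2)=1/4$. Therefore $\psi(r)/r$ is nonincreasing and equals $1/2$ at $r=1/2$. It follows that $a\psi(d/a)$ is nondecreasing in $a$ and $d$, is at least $d/2$ for $d\leq a/2$, and is at most $d/2$ for $d\geq a/2$. Homogeneity is immediate.
\end{proof}

The next proposition explains the role of $h(x)$.

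\begin{Proposition}\label{prop:h}
For every marginal vector $b$, every $x\in[0,1]^X$, and every $O\subseteq X$,
\[
\ip{b}{x}+\ip{h(x)}{\one_O-x}\geq f^\#(O).
\]
\end{Proposition}
\begin{proof}
Write $h=h(x)$. Each set $A_\tau=\{j:x_j>\tau\}$ is a final segment of the ordering that defines $h$. By (\ref{eqn:edmonds}), $b(A_\tau)\geq f^\#(A_\tau)=h(A_\tau)$. Integrating over $\tau\in[0,1]$ gives $\ip{b}{x}\geq\ip{h}{x}$. The left side of the claim is therefore at least $h(O)$, and $h(O)\geq f^\#(O)$ by (\ref{eqn:edmonds}).
\end{proof}

The following two lemmas show that either $F(x)$ is large or the search direction points toward $\one_O$. The first one starts from the usual local search inequality \cite{LMNS09,V13}.

\begin{Lemma}\label{lem:half}
For all $x\in[0,1]^X$ and $O\subseteq X$,
\[
F(x)+\ip{W_*(x)}{\one_O-x}\geq f(O)-d(O)/2 .
\]
\end{Lemma}
\begin{proof}
Let $x^+$ and $x^-$ be the coordinatewise maximum and minimum of $x$ and $\one_O$, so that $x^++x^-=x+\one_O$. Let $b$ be the marginal vector of an ordering that begins with $O$. By (\ref{eqn:concave}) and (\ref{eqn:minorant}),
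\begin{align*}
2F(x)+\ip{\nabla F(x)}{\one_O-x}&\geq F(x^+)+F(x^-)\\
&\geq f(O)+\ip{b}{x}.
\end{align*}
Add $\ip{h(x)}{\one_O-x}$ to both sides. By Proposition~\ref{prop:h}, the right side becomes at least $f(O)+f^\#(O)=2f(O)-d(O)$.
\end{proof}

\begin{Lemma}\label{lem:tangent}
For all $q\in[0,1/2]$, $x\in[0,1]^X$, and $O\subseteq X$,
\begin{align*}
&F(x)+\ip{W_q(x)}{\one_O-x}\\
&\qquad\geq f(O)-\mu_q\,a(O)+\sigma_q\bigl(a(O)-d(O)\bigr).
\end{align*}
\end{Lemma}
\begin{proof}
Let $g(A)=f(A)-\ell(A)$, and let $G$ be its multilinear extension. The function $g$ is submodular and nondecreasing, with
\[
g(O)=a(O),\qquad g^\#(O)=a(O)-d(O).
\]
We have $\nabla G=\nabla F-\ell$, and the vector that plays the role of $h(x)$ for $g$ is $h(x)-\ell$.

By (\ref{eqn:ode}),
\begin{align*}
G(x)&=-\int_0^\infty\frac{d}{dt}\bigl[e^{-t}G(y(t))\bigr]\,dt\\
&=\int_0^\infty e^{-t}G(y(t))\,dt+\ip{w(x)}{x}.
\end{align*}
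Put $z(t)=y(t)+D(t)\odot\one_O$, so that $y(t)\leq z(t)\leq\one_X$. Let $b$ be the marginal vector of $g$ for an ordering that begins with $O$. Then $b\geq0$ and $b(O)=g(O)$. Applying (\ref{eqn:concave}) and (\ref{eqn:minorant}) to $g$, we get
\begin{align}
&G(x)+\ip{w(x)}{\one_O-x}\nonumber\\
&\quad=\int_0^\infty e^{-t}\bigl[G(y)+\ip{\nabla G(y)}{z-y}\bigr]\,dt\nonumber\\
&\quad\geq\int_0^\infty e^{-t}G(z(t))\,dt\ \geq\ \ip{b}{\bar z},\label{eqn:zbar}
\end{align}
where $\bar z=\int_0^\infty e^{-t}z(t)\,dt$.

We claim that, coordinatewise,
\begin{equation}\label{eqn:coordinate}
\bar z\geq(1-\mu_q)\one_O+\sigma_q\,x .
\end{equation}
Fix $j$, and write $p=x_j$ and $T=T(p)$. If $j\in O$, then $z_j(t)$ is $1$ for $t<T$ and $0$ afterward. Since $\phi$ lies below its tangent,
\[
\bar z_j=1-\phi(p)\geq1-\mu_q+\sigma_qp .
\]
If $j\notin O$ and $p<1$, then
\begin{align*}
\bar z_j&=\int_0^Te^{-t}\bigl(1-(1-p)e^{pt}\bigr)\,dt\\
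&=e^{-(1-p)T}-e^{-T}=p\,e^{-(1-p)T}.
\end{align*}
The power series of $T$ shows that $(1-p)T\leq1$, so $\bar z_j\geq p/e\geq\sigma_qp$. If $j\notin O$ and $p=1$, then $\bar z_j=1\geq\sigma_q$. This proves (\ref{eqn:coordinate}).

Because $b\geq0$, inequalities (\ref{eqn:zbar}) and (\ref{eqn:coordinate}) give
\[
G(x)+\ip{w(x)}{\one_O-x}\geq(1-\mu_q)g(O)+\sigma_q\ip{b}{x}.
\]
Add $\sigma_q\ip{h(x)-\ell}{\one_O-x}$ to both sides. By Proposition~\ref{prop:h} applied to $g$, the right side becomes at least
\[
(1-\mu_q)\,a(O)+\sigma_q\bigl(a(O)-d(O)\bigr).
\]
The lemma follows on adding the identity
\[
\ip{\ell}{x}+\ip{\ell}{\one_O-x}=f(O)-a(O).
\]
\end{proof}

We can now prove the additive bound.

\begin{Theorem}\label{thm:additive}
Let $f$ be any submodular function with $f(\emptyset)=0$, and let $(X,\mathcal{I})$ be any matroid. The strategy returns a base $S$ such that, for every base $O$,
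\begin{equation}\label{eqn:additive}
\E f(S)\geq f(O)-L\bigl(a(O),d(O)\bigr)-\eps M .
\end{equation}
The same guarantee is achievable with ``base'' replaced by ``set in $\mathcal{I}$'' in both places.
\end{Theorem}
\begin{proof}
Consider the run with direction $W$. Each coordinate of $\hat W^i$ has absolute value at most $M+2M+2M/e\leq4M$. Projection onto $\mathcal{P}$ does not increase the distance to $\one_O\in\mathcal{P}$, so
\begin{align*}
\|x^{i+1}-\one_O\|^2\leq{}&\|x^i-\one_O\|^2-2\delta\ip{\hat W^i}{\one_O-x^i}\\
&+16\delta^2M^2n .
\end{align*}
Sum over $i$, and use $\|x^1-\one_O\|^2\leq n$ and $\E[\hat W^i\mid x^i]=W(x^i)$. This gives
\begin{align}
\frac1N\sum_{i=1}^N\E\ip{W(x^i)}{\one_O-x^i}&\leq\frac{n}{2\delta N}+8\delta M^2n\nonumber\\
&=\frac{4Mn}{\sqrt N}\leq\frac{\eps M}2 .\label{eqn:regret}
\end{align}
The base produced by this run has expected value at least $\frac1N\sum_i\E F(x^i)$, and $S$ is at least as good.

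Write $a=a(O)$ and $d=d(O)$. If $d\leq a/2$, then Lemma~\ref{lem:half} and (\ref{eqn:regret}) for $W=W_*$ give (\ref{eqn:additive}).

Otherwise $p=1-d/a$ lies in $[0,1/2)$. Choose a grid point $q$ with $|q-p|\leq\eps/(2n)$. Lemma~\ref{lem:tangent} and (\ref{eqn:regret}) for $W=W_q$ give
\[
\E f(S)\geq f(O)-a(\mu_q-\sigma_qp)-\eps M/2 .
\]
On $[0,1/2]$ the slope of $\phi$ lies in $(-1/e,0)$, so $\mu_q-\sigma_qp\leq\phi(p)+|q-p|/e$. Since $a\leq2Mn$ and $a\phi(p)=L(a,d)$, we obtain (\ref{eqn:additive}).

For the last statement, add $K$ dummy elements that do not affect $f$. Declare a set independent if it has at most $K$ elements and its part in $X$ belongs to $\mathcal{I}$. This is a matroid in which every $O\in\mathcal{I}$ extends by dummies to a base with the same values of $f$, $a$, and $d$. Run the strategy on it and discard the dummies.
\end{proof}

The next theorem turns this bound into approximation ratios.

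\begin{Theorem}\label{thm:ratio}
Let $O$ be an optimal solution of (\ref{eqn:problem}) with $f(O)>0$, and let $\beta=c(O)$. In time polynomial in $n$ and $1/\eps$, one can find a random $S\in\mathcal{I}$ with the following properties.
\begin{itemize}
\item[i.] If $f$ is nondecreasing, then
\[
\E f(S)\geq\bigl(1-L(\alpha,\beta)-\eps\bigr)f(O).
\]
\item[ii.] If $f$ is nonnegative, then
\[
\E f(S)\geq(1-\beta/2-\eps)f(O).
\]
\item[iii.] If $f$ is nondecreasing, then for all $k\leq K$,
\[
\E f(S)\geq\bigl(1-L(\alpha,\alpha_k)-\eps\bigr)f(O).
\]
\end{itemize}
\end{Theorem}
\begin{proof}
Delete all elements $j$ with $\{j\}\notin\mathcal{I}$. By submodularity, this does not increase $a(O)$ or $d(O)$. Afterward $0\leq f(A)\leq\sum_{j\in A}f(\{j\})\leq nf(O)$ for all $A$, so $M\leq nf(O)$. Apply Theorem~\ref{thm:additive} with accuracy $\eps/n$. Part~ii follows from $L(a,d)\leq d/2$. Part~i follows from (\ref{eqn:aalpha}) and the monotonicity and homogeneity of $L$.

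For part~iii, we use the fact from \cite{LZCP18} that $c(A)\leq\alpha_k$ whenever $|A|\geq k$, and we include a short proof. Let $J$ be a uniformly random $k$-subset of $A$. Applying (\ref{eqn:edmonds}) to an ordering that begins with $A$ and to one that ends with $A$ gives
\[
\E f(J)\geq\frac{k}{|A|}f(A),\qquad \E f^\#(J)\leq\frac{k}{|A|}f^\#(A).
\]
Since $f^\#(J)\geq(1-\alpha_k)f(J)$ for every $k$-set $J$, the fact follows. As $f$ is nondecreasing, we may take $O$ to be a base. Then $\beta\leq\alpha_k\leq\alpha$, and part~i applies.
\end{proof}

\emph{Remarks}
\begin{itemize}
\item By Proposition~\ref{prop:phi}, $L(\alpha,\beta)<\alpha/e$ whenever $\beta<\alpha$. Thus Theorem~\ref{thm:svw} is improved as soon as $\alpha_k<\alpha$ for some $k\leq K$.
\item For $0<\alpha_k\leq1$, we have $1-L(\alpha,\alpha_k)>1/(1+\alpha_k)$. The harmonic bound of Theorem~\ref{thm:liu} is therefore exceeded for every $k$, in time that does not depend on $k$. On a uniform matroid, the exponential bound of Theorem~\ref{thm:liu} can be larger than the bound in part~iii. It uses the curvature of many sets, and about $n^k$ queries per step.
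\item The $k$-batch greedy strategy does not satisfy part~i, even with $k=K/2$. Take $k$ disjoint triples $\{o,o',s\}$, and forbid choosing both $o$ and $s$ from a triple. Each element is worth $1/2$, and $\beta\in(0,1/2]$ is subtracted for each triple in which both $s$ and $o'$ are chosen. The optimal set consists of all $o$ and $o'$. It has value $k$ and curvature $\beta$. The strategy may take all $s$ as its first batch, and it then ends with value $(1-\beta)k$.
\item Let $R$ be any random set with $\E\one_R=x$. Averaging Lemmas~\ref{lem:half} and~\ref{lem:tangent} over $O=R$ removes the inner products and gives the correlation inequality
\[
F(x)\geq\E f(R)-L\bigl(\E a(R),\E d(R)\bigr).
\]
\end{itemize}

\subsection{Optimality of the Bounds}

We hide a random optimal set inside a function that appears to depend only on cardinality, as in \cite{NW78,MSV08,V13}. We control the total curvature by an additive term, as in \cite{SVW17}. The additional task is to make $c(O)$ as small as possible.

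Fix a rational $p\in(0,1/2]$, and let $m=1/p\geq2$. Fix $\lambda\in(0,2)$ and $\eta\in(0,1/2)$. For $y,z>0$, define
\begin{align*}
H_1&=(1-p\eta)^{m-1}z^{m-1}\bigl(y+(1-p)\eta z\bigr),\\
H_2&=\bigl(py+(1-p)z\bigr)^m,\\
H_3&=(1+p\eta)^{m-1}\bigl(p(1+\eta)^{1-m}y^m+(1-p)z^m\bigr).
\end{align*}
Let $H(y,z)$ equal $H_1$ if $y\leq(1-\eta)z$, equal $H_2$ if $|y-z|\leq\eta z$, and equal $H_3$ if $y\geq(1+\eta)z$. The piece $H_3$ has no cross term, and this is what keeps $c(O)$ small. For $u,v\in[0,1]$, put
\begin{align*}
\Phi(u,v)={}&(1-\lambda)\bigl(u+(m-1)v\bigr)\\
&+\lambda\,\frac{(1+\eta)^m-H(1+\eta-u,\,1+\eta-v)}{(1+\eta)^{m-1}} .
\end{align*}
Take $n$ such that $K=pn$ is an integer, and consider the uniform matroid of rank $K$. For $O\subseteq X$ with $|O|=K$, define
\[
f_O(S)=\Phi\left(\frac{|S\cap O|}{K},\ \frac{|S\setminus O|}{n-K}\right).
\]

\begin{Lemma}\label{lem:instance}
The function $f_O$ is submodular, $f_O(\emptyset)=0$, and $O$ is its unique maximizer among sets of size at most $K$. If $\lambda\leq1$, then $f_O$ is nondecreasing and has total curvature at most $\lambda$.
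\end{Lemma}
\begin{proof}
On the ray $y=(1\pm\eta)z$, the two adjacent pieces both have value $(1\pm p\eta)^mz^m$ and $y$-derivative $(1\pm p\eta)^{m-1}z^{m-1}$. All pieces are homogeneous of degree $m$, so Euler's identity $yH_y+zH_z=mH$ shows that the $z$-derivatives agree too. Thus $H$ is continuously differentiable.

Since $m\geq2$, all first and second partial derivatives of each piece are nonnegative. Hence $H_y$ and $H_z$ are nonnegative and nondecreasing in both variables. It follows that $\Phi_u$ and $\Phi_v$ are nonincreasing in both variables, so $f_O$ is submodular. Clearly $\Phi(0,0)=0$.

At the origin, $\Phi_u=1$ and $\Phi_v=m-1$. Therefore $\Phi_u$ and $\Phi_v/(m-1)$ take values in $[1-\lambda,1]$. As $n-K=(m-1)K$, every marginal gain of $f_O$ lies in $[(1-\lambda)/K,1/K]$. This proves the claims for $\lambda\leq1$.

Exchanging an element outside $O$ for an element of $O$ moves $(u,v)$ in the direction $(1-p,-p)$. The derivative of $\Phi$ in this direction is a positive multiple of $(1-p)H_y-pH_z$. On the three pieces, the latter is a positive multiple of
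\[
(1-\eta)z-y,\qquad 0,\qquad \Bigl(\frac{y}{1+\eta}\Bigr)^{m-1}-z^{m-1},
\]
respectively. It is thus nonnegative everywhere. It is positive near $(u,v)=(1,0)$, because the corresponding point $(y,z)=(\eta,1+\eta)$ is interior to the first piece. So among sets of a given size at most $K$ the subsets of $O$ are best, and $O$ is strictly best among sets of size $K$. Finally,
\begin{align*}
\Phi_u(u,0)\geq\Phi_u(1,0)&=1-\lambda+\lambda(1-p\eta)^{m-1}\\
&\geq1-\lambda\eta>0,
\end{align*}
so $O$ is strictly better than its proper subsets.
\end{proof}

\begin{Lemma}\label{lem:hidden}
Fix $p$, $\lambda$, and $\eta$. Suppose that a randomized algorithm makes at most $e^{\eta^4K/4}$ value queries and returns a set $S$ with $|S|\leq K$. Then, for some $O$,
\[
\E f_O(S)\leq\max_{0\leq s\leq p}\Phi(s,s)+o(1)\quad\text{as }n\to\infty .
\]
\end{Lemma}
\begin{proof}
Choose $O$ uniformly at random. For a fixed set $A$, let $(u,v)$ be the argument of $\Phi$ in $f_O(A)$, and let $s=|A|/n=pu+(1-p)v$. Call $A$ \emph{balanced} if $|u-v|\leq\eta^2$. Since $z=1+\eta-v\geq\eta$, a balanced set lies in the second piece of $H$. Its value is then $\bar f(A):=\Phi(s,s)$, which does not depend on $O$.

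We have $u-s=(1-p)(u-v)$, $\E u=s$, and $1-p\geq1/2$. By Hoeffding's inequality for $K$ draws without replacement \cite{H63}, $A$ is unbalanced with probability at most
\[
\Pr\bigl[|u-s|>\eta^2/2\bigr]\leq2e^{-\eta^4K/2}.
\]

Fix the random choices of the algorithm and run it on $\bar f$. Its queries and its output do not depend on $O$. By the union bound, all of them are balanced with probability $1-o(1)$. In that event, the run on $f_O$ is identical, and the output has value $\Phi(s,s)$ for some $s\leq p$. In any event, its value is at most $\Phi(1,0)$, which does not depend on $n$. Averaging over the random choices and over $O$ proves the lemma.
\end{proof}

The following theorem matches parts~i and~ii of Theorem~\ref{thm:ratio} exactly. It also matches part~iii to first order when $k=K$.

\begin{Theorem}\label{thm:hard}
Fix $\eps>0$ and $0<\beta_0\leq\alpha_0\leq1$. There is a $\xi>0$ such that, for infinitely many $n$, no randomized algorithm with at most $e^{\xi n}$ value queries guarantees any of the following ratios in expectation, even on a uniform matroid.
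\begin{itemize}
\item[i.] $1-L(\alpha_0,\beta_0)+\eps$, for nondecreasing submodular functions with $\alpha\leq\alpha_0$ and $c(O)\leq\beta_0$.
\item[ii.] $1-\beta_0/2+\eps$, for nonnegative submodular functions with $c(O)\leq\beta_0$.
\item[iii.] $1-\beta_0/(2+2\beta_0)+\eps$, for nondecreasing submodular functions with $\alpha_K\leq\beta_0$.
\end{itemize}
\end{Theorem}
\begin{proof}
As $\eta\to0$, the function $\Phi$ converges uniformly on $[0,1]^2$ to
\[
\Phi_0=(1-\lambda)\bigl(u+(m-1)v\bigr)+\lambda\bigl(1-H_0(1-u,1-v)\bigr),
\]
where $H_0(y,z)=yz^{m-1}$ for $y\leq z$, and $H_0(y,z)=py^m+(1-p)z^m$ for $y\geq z$. Direct substitution gives
\begin{align*}
\Phi_0(1,0)&=1,\\
\Phi_0(1,1)-\Phi_0(0,1)&=1-\lambda(1-p),\\
\Phi_0(s,s)&=(1-\lambda)ms+\lambda\bigl(1-(1-s)^m\bigr).
\end{align*}
Hence $c(O)\to\lambda(1-p)$. In each case below, either $\lambda\leq1$ or $p=1/2$. Then $\Phi_0(s,s)$ is nondecreasing on $[0,p]$, and its value at $s=p$ is $1-\lambda\phi(p)$. By Lemmas~\ref{lem:instance} and~\ref{lem:hidden}, for small $\eta$ and then large $n$, no algorithm with $e^{\eta^4pn/4}$ queries guarantees the ratio
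\[
1-\lambda\phi(p)+\eps/2 .
\]
It remains to choose $p$ and $\lambda$ so that, for all small $\eta$, the instance lies in the stated class.

\emph{Part i.} If $\beta_0\leq\alpha_0/2$, take $p=1/2$ and $\lambda$ slightly below $2\beta_0$. Otherwise, take $\lambda=\alpha_0$ and a rational $p\leq1/2$ slightly above $1-\beta_0/\alpha_0$. In both cases $\lambda\leq\alpha_0$ and $\lambda(1-p)<\beta_0$, and $\lambda\phi(p)$ is within $\eps/2$ of $L(\alpha_0,\beta_0)$. Lemma~\ref{lem:instance} gives monotonicity and $\alpha\leq\alpha_0$.

For the other two parts take $p=1/2$, so that $\phi(p)=1/4$ and
\[
\Phi_0(u,v)=
\begin{cases}
u+v-\lambda uv, & u\geq v,\\
u+v-\lambda(u^2+v^2)/2, & u\leq v.
\end{cases}
\]

\emph{Part ii.} Take $\lambda$ slightly below $2\beta_0$, so that $c(O)<\beta_0$ for small $\eta$. The function $\Phi$ is concave in each variable separately, so its minimum is attained at a corner of the square. It vanishes at the origin. At the other corners it tends to $1$, $1-\lambda/2$, and $2-\lambda$, all of which are positive. Thus $f_O$ is nonnegative for small $\eta$.

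\emph{Part iii.} Take $\lambda$ slightly below $2\beta_0/(1+\beta_0)\leq1$. A set $J$ of size $K$ has $u+v=1$, and its complement corresponds to $(v,u)$. On this segment,
\[
\Phi_0(u,v)+\Phi_0(v,u)-\Phi_0(1,1)=\lambda/2
\]
and $\Phi_0(u,v)\geq1-\lambda/2$. By uniform convergence, $\alpha_K$ is at most $\lambda/(2-\lambda)$ plus a term that vanishes with $\eta$, independently of $n$. Since $\lambda/(2-\lambda)<\beta_0$, we have $\alpha_K\leq\beta_0$ for small $\eta$. The loss $\lambda/4$ is within $\eps/2$ of $\beta_0/(2+2\beta_0)$.
\end{proof}

\emph{Remarks}
\begin{itemize}
\item The optimal ratio is not differentiable at $\beta=\alpha/2$. Its slope in $\beta$ changes there from $-1/2$ to $-(1-\ln2)$.
\item Suppose that only $\beta\leq1$ is prescribed. Comparing parts~i and~ii with $\alpha_0=1$ shows that monotonicity improves the optimal ratio exactly when $\beta>1/2$.
\item The condition $\beta\leq1$ says that $f(X\setminus O)\leq f(X)$. For nonnegative functions, this single instance of monotonicity makes the optimal ratio $1/2$, above the general barrier $8/17$ of \cite{FK26}.
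\item By part~iii and Theorem~\ref{thm:ratio}, the smallest constant $\gamma$ for which $1-\gamma\alpha_K-\eps$ is always achievable in polynomial time is $1/2$. In particular, $\alpha$ cannot be replaced by $\alpha_K$ in Theorem~\ref{thm:svw}.
\end{itemize}

\section{Applications: Task Assignment and Sensor Selection}

Consider first the task-assignment model used in \cite{LZCP15}. There are $r$ subtasks, and agent $j\in X$ completes subtask $i$ with probability $p_i(j)$, independently of the other agents. A team $S$ completes subtask $i$ with probability $\pi_i(S)=1-\prod_{j\in S}(1-p_i(j))$, and the objective is $f(S)=\frac1r\sum_i\pi_i(S)$. Independence gives
\[
\pi_i(O)+\pi_i(X\setminus O)-\pi_i(X)=\pi_i(O)\,\pi_i(X\setminus O),
\]
and hence
\[
\beta=\frac{\sum_i\pi_i(O)\,\pi_i(X\setminus O)}{\sum_i\pi_i(O)} .
\]
Thus $\beta$ is the probability that the agents left out would complete a random subtask, given that the optimal team completes it. Overlap within the optimal team carries no penalty.

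In contrast, $\alpha_k=1$ as soon as some $k$ agents with positive joint value work only on subtasks that other agents complete with certainty. This is so however few those subtasks are. In that case $\alpha=1$ as well, and on a general matroid Theorems~\ref{thm:liu} and~\ref{thm:svw} give $1/2$ and $1-1/e$. If, for example, $\beta\leq0.3$, then Theorem~\ref{thm:ratio} gives $0.85-\eps$.

Next, let $(Y_j)_{j\in X}$ be jointly Gaussian sensor readings with nonsingular covariance, and let $f(S)$ be the differential entropy of $Y_S$. This function is submodular, but it may decrease and may be negative. Here $d(O)$ is the mutual information $I(Y_O;Y_{X\setminus O})$. For any matroid, Theorem~\ref{thm:additive} yields a base $S$ with
\[
\E f(S)\geq f(O)-\tfrac12\,I(Y_O;Y_{X\setminus O})-\eps M
\]
for every base $O$. Up to the error term, the loss is at most half the information that the best sensors share with the remaining ones, whatever the spectrum of the covariance matrix.

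\section{Conclusion}

We measured curvature on the optimal solution alone and determined the resulting approximability under a matroid constraint. The optimal ratio is $1-L(\alpha,\beta)$ for nondecreasing submodular functions, and $1-\beta/2$ for nonnegative submodular functions with $\beta\leq1$. One polynomial-time strategy attains both ratios up to an arbitrarily small error, and the matching lower bounds hold for uniform matroids. Since $\beta\leq\alpha_k$ for all $k\leq K$, the curvature of large batches can be exploited without searching over batches. A bound on $\alpha_k$ is a stronger hypothesis than the same bound on $\beta$, and we have not determined the optimal ratio in terms of $\alpha_k$ alone. For $k=K$, our results place it between $1-\alpha_K/2$ and $1-\alpha_K/(2+2\alpha_K)$.

\end{document}
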